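# Every Positive Integer Power of log k Occurs as the LP Gap in Network Revenue Management with Customer Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the network revenue management model of Jasin and Kumar, with customer choice, finitely many offers, Poisson arrivals, and capacity and demand scaled by $k$. They showed that re-solving earns within a constant of the deterministic linear program (DLP) when that program is nondegenerate. We ask how close the best policy can come to the DLP without this assumption. For every positive integer $r$, we construct a network with $r+2$ resources and finitely many products in which the gap between the DLP and the optimal revenue is $\Theta((\log k)^r)$. For networks with at most three resources, we determine the order of the gap in every instance. It is $O(1)$, $\Theta(\log k)$, $\Theta(k^{1/4})$ or $\Theta(\sqrt k)$, and finitely many linear programs and rank computations decide which. For these networks, this gives a necessary and sufficient condition for bounded loss against the DLP.

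*Key words:* revenue management; customer choice; degeneracy; lower bounds; martingales

## 1. Introduction

We consider a seller who has fixed inventories of several resources and makes an offer to each arriving customer. The customer's choice determines the revenue earned and the resources consumed. The optimal expected revenue is hard to compute, so policies are usually compared with the deterministic linear program (DLP). Let $k$ be the size of the problem. Jasin and Kumar [9] proved that their probabilistic allocation control (PAC), re-solved often enough, satisfies
$$V^k_{\rm DLP}-\mathbf E[R^k_{\rm PAC}]=O(1).$$
Their main assumption is that the DLP is nondegenerate, and they left its removal open. The best guarantee of this form that any policy can have is the *gap*
$$\Delta_k=V^k_{\rm DLP}-V^k_{\rm opt}.$$
Thus $\Delta_k$ measures how far their bound can be extended.

For models with finitely many products, the literature exhibits two behaviors. The gap is bounded under nondegeneracy, and it can be of order $\sqrt k$ under degeneracy (Bumpensanti and Wang [4]). Chen and Wang [6] identify dual uniqueness as the property that matters for re-solving. With independent demand, a bounded loss can be recovered by comparing with the hindsight optimum instead [4, 14]. Under multinomial logit choice, Li, Wang and Zhang [12] recently obtained a bounded loss against the optimal policy. They use the fact that tied DLP solutions can differ in variance, which is also our starting point.

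Logarithmic rates have been associated with a continuum of rewards or prices (Lueker [13], Bray [3], Wang and Wang [15]). In such a model, Jiang, Ma and Zhang [10] proved an $O((\log k)^2)$ bound, and a matching lower bound due to Zhang is reported in [12, §1.2]. Besbes, Kanoria and Kumar [1] obtain a range of polynomial rates by varying the shape of a continuous distribution. We know of no earlier instance of the present model with finitely many products whose gap is unbounded but grows more slowly than every power of $k$.

Our main result is that there are infinitely many such rates. For each positive integer $r$, we give an instance with
$$\Delta_k=\Theta\big((\log k)^r\big).$$
It has integer fares and consumptions, each customer ranks two products, and every assortment may be offered. The same order holds against the hindsight optimum.

Our second result classifies all instances with at most three resources. Exactly four orders occur, and $\log k$ first appears with three resources. The classification also finds a bounded gap in some instances where every optimal DLP solution creates noise that the offers it uses cannot correct.

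The proofs rest on three ideas. First, correcting one imbalance in the inventories may create a random imbalance in another direction, so the cost of a correction can be concave in its size. Second, a concave cost makes it worthwhile to add noise on purpose and wait for the imbalance to return to zero. The loss then comes from the rare occasions on which it does not return in time. Third, in our instances these rare events cost at least a constant each time the remaining horizon halves, and the costs add up.

Section 2 defines the model and an index that we call depth. Section 3 gives the examples, §4 states the results and outlines the proofs, and §5 lists open questions. Complete proofs are in the appendices.

## 2. The model and its depth

**2.1. The setting.** We use the model of [9]. Customers of finitely many types $q$ arrive in independent Poisson processes with rates $\lambda_q>0$. There are $m$ resources, with capacity vector $C>0$.

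Each of finitely many offers $j$ belongs to one type $q(j)$. Making offer $j$ consumes an independent copy of a bounded random vector $A^j\ge0$ with mean $\bar A^j$. It earns a revenue that depends on this vector and has mean $\bar r_j$. Every type has a null offer, which consumes and earns nothing. A policy is nonanticipating, may randomize, and must respect the capacities almost surely, as in formulation (1) of [9].

**2.2. The DLP.** For each resource $i$ we add a *disposal* variable with $A^j=e_i$ and no revenue. Offers and disposals together are called *activities*. Let $P^j=e_{q(j)}$ for an offer and $P^j=0$ for a disposal.

A *mix* is a vector $y\ge0$, indexed by activities, with $Py=\lambda$. Its *drift* is $\bar Ay-C$. The DLP maximizes $\bar r'y$ over mixes with zero drift.

**2.3. Asymptotic setting.** The $k$th problem has capacity $kC$, rates $\lambda$ and horizon $[0,k]$. This is the scaling of [9] after a change of time unit, and $V^k_{\rm DLP}=kV^1_{\rm DLP}$. The letter $n$ denotes remaining time. We write $f\lesssim g$ if $f\le cg$ for a constant $c$ that depends only on the instance. Statements about orders refer to large $k$.

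**2.4. Depth.** An activity *stays in* a subspace $U$ if $A^j\in U$ almost surely. A mix stays in $U$ if every activity in its support does.

Let $F_1$ be the set of optimal DLP solutions. Given $F_i\ne\emptyset$, define
$$
\begin{aligned}
J_i&=\{j:\ y_j>0\text{ for some }y\in F_i\},\\
U_i&=\{\bar Ah:\ Ph=0,\ \operatorname{supp}h\subseteq J_i\},\\
K_i&=\{j\in J_i:\ j\text{ stays in }U_i\},\\
F_{i+1}&=\{y\in F_i:\ \operatorname{supp}y\subseteq K_i\}.
\end{aligned}
$$
So $U_i$ contains the directions that can be corrected by reweighting activities in $J_i$, and $F_{i+1}$ keeps the solutions whose noise lies in those directions. The iteration resembles facial reduction in convex programming [2].

The *depth* $d$ is the least $i$ with $F_{i+1}=\emptyset$. If there is none, $d=\infty$. An instance of depth 3 is *rigid* if $K_1=J_2$ and $K_2=J_3$.

An activity stays in $U$ exactly when $U$ contains the range of $\mathbf E[A^j(A^j)']$. Depth and rigidity can therefore be found from the first two moments, by linear programming and rank computations.

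By complementary slackness, every zero-drift mix supported on $J_1$ is optimal. Hence $F_{i+1}$ consists of all zero-drift mixes supported on $K_i$. By convexity, we can fix $y^i\in F_i$ with support exactly $J_i$.

**Lemma 2.1.**

(i) *Every sufficiently small $u\in U_i$ is the drift of a mix supported on $J_i$.*

(ii) *If $F_{i+1}\neq\emptyset$, then $C\in U_i$ and $\bar A^j\in U_i$ for all $j\in J_i$.*

(iii) *If $d<\infty$, then $m>\dim U_1>\dots>\dim U_d$, so $d\le m$. If $d=\infty$, then $K_p=J_p$ for some $p$.*

*Proof.* For (i), perturb $y^i$.

For (ii), $C=\bar Ay^{i+1}\in U_i$. Each offer $j\in J_i$ shares its type with some $j'\in K_i$, and both $\bar A^{j'}$ and $\bar A^j-\bar A^{j'}$ lie in $U_i$. Disposals in $J_i$ stay in $U_i$ by definition.

For (iii), put $U_0=\mathbb R^m$. If $U_i=U_{i-1}$, then $K_i=J_i$ and the iteration is stationary, so $d=\infty$. If $d=\infty$, the decreasing sets $J_i$ stabilize, and $J_{p+1}=J_p$ forces $K_p=J_p$. $\square$

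A nondegenerate optimal basis gives $U_1=\mathbb R^m$, so the instances of [9] have infinite depth. If the DLP has a unique solution, or if all consumptions are deterministic, then $d\in\{1,\infty\}$. The intermediate depths need both ties and customer choice.

## 3. Examples

**3.1. Example 1: the network $\mathcal N_r$.** Fix $r\ge1$. The resources are numbered $0,\dots,r+1$, and $C=(2,\dots,2)$. We describe a vector $a\in\mathbb R^{r+2}$ by the coordinates
$$z(a)=a_0,\qquad x_l(a)=a_l-a_0\quad(1\le l\le r),\qquad v(a)=a_{r+1}-a_0 .$$
A product is identified with its consumption vector $a$, and its fare is $1+\sum_i a_i$. The *standard product* is $(2,\dots,2)$.

There are $3r+1$ customer types, each with rate $1/(3r+1)$. Every customer ranks the standard product first and one random product second, and buys nothing else. In the table, the $\eta$'s are independent fair signs, drawn afresh for each customer and not seen by the seller.

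| Type | $z$ of second choice | $x$ of second choice | $v$ of second choice |
|---|---|---|---|
| $S^\pm$ | $2\pm1$ | $(\eta_1,\dots,\eta_r)$ | $0$ |
| $W_l$, $1\le l<r$ | $2$ | $(\eta_1,\dots,\eta_l,0,\dots,0)$ | $0$ |
| $R_l^\pm$, $1\le l\le r$ | $2$ | $\pm e_l$ | $\eta_0$ |

All consumptions lie in $\{0,\dots,4\}$. The seller may offer any set of products. For a given type, a set is one of three kinds:

- *standard*, if it contains the standard product;
- *special*, if it omits that product and contains all possible second choices of the type;
- *deficient* otherwise, in which case the customer buys nothing with probability at least $2^{-r}$.

Revenue equals the number of sales plus the number of units sold. The all-standard mix serves everyone and uses all capacity. A zero-drift mix is therefore optimal exactly when it uses no deficient offer and no disposal.

By symmetry, giving each type standard and special offers equally often has zero drift. This remains true if the types $R_l^\pm$ receive only standard offers. Consequently:

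- $J_1$ consists of all standard and special offers, and $U_1=\{v=0\}$.
- $K_1=J_2$ omits the special offers to the types $R_l^\pm$, and $U_2=\{x=0,\ v=0\}$.
- $K_2=J_3$ consists of the standard offers, and $U_3=\{0\}$.

So $\mathcal N_r$ has depth 3 and is rigid. The network $\mathcal N_1$ has three resources, four types and nine products.

**3.2. Example 2: three variants of $\mathcal N_1$.** In each variant the types have equal rates that sum to one.

(a) Remove all second choices. Then $U_1=\{0\}$ and $d=1$.

(b) Keep only the types $S^\pm$. Then $U_1=\mathbb RC$, $U_2=\{0\}$ and $d=2$.

(c) Add a fifth type whose second choice is always $(1,1,1)$. The spaces $U_i$ are those of $\mathcal N_1$, and the new special offer lies in $K_2\setminus J_3$. The depth is 3, and the instance is not rigid.

## 4. General results

**4.1. Powers of the logarithm.**

**Theorem 4.1.** *For every integer $r\ge1$, the network $\mathcal N_r$ has $\Delta_k=\Theta((\log k)^r)$.*

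In particular, on $\mathcal N_r$ no re-solving schedule, tie-breaking rule or other policy comes within $o((\log k)^r)$ of the DLP. Passing to the hindsight benchmark does not help. Let $V_H^k$ be the optimal expected revenue of a seller who knows all arrivals and rankings in advance.

**Corollary 4.1.** *In $\mathcal N_r$, $V^k_H-V^k_{\rm opt}=\Theta((\log k)^r)$.*

*Proof.* Revenue never exceeds the number of customers plus the total capacity, and this bound has mean $V^k_{\rm DLP}$.

Suppose $k-e$ customers arrive. Use type $S^+$ if $e>0$ and type $S^-$ if $e<0$. Sell second choices to $|e|$ customers of that type with $x=(1,\dots,1)$, and to $|e|$ with $x=-(1,\dots,1)$. Sell the standard product to everyone else. This attains the bound. Enough such customers exist except with probability exponentially small in $k$. Hence $V^k_H=V^k_{\rm DLP}-o(1)$. $\square$

**4.2. Networks with at most three resources.** If $m\le3$, then $d\in\{1,2,3,\infty\}$ by Lemma 2.1. The next theorem therefore covers every such instance.

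**Theorem 4.2.** *Suppose $m\le3$. The gap is as follows.*

| Instance | $\Delta_k$ |
|---|---|
| $d=1$ | $\Theta(\sqrt k)$ |
| $d=2$ | $\Theta(k^{1/4})$ |
| $d=3$, rigid | $\Theta(\log k)$ |
| $d=3$, not rigid | $O(1)$ |
| $d=\infty$ | $O(1)$ |

*The rows with $d\in\{1,2,\infty\}$ hold for every $m$.*

All rows occur, by §§2.4 and 3. For $m\le3$, a bounded loss against the DLP is thus attainable exactly in the last two rows. No unbounded gap grows more slowly than $\log k$ in these networks, and an unbounded subpolynomial gap needs at least three resources.

**4.3. Outline of the proofs.** This subsection is informal. In $\mathcal N_1$, let $(z,x,v)$ denote the deviation of inventory from its planned path.

*Step 1.* While the remaining time falls from $n$ to $n/2$, arrival noise moves $z$ by about $\sqrt n$. Correcting this takes about $\sqrt n$ special offers to the types $S^\pm$. These move $x$ by about $n^{1/4}$.

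*Step 2.* Correcting $x$ through the types $R_1^\pm$ moves $v$ by about $\sqrt{|x|}$, and that amount is lost. It is cheaper to let $x$ perform a random walk until it returns to zero. The walk fails to return in time with probability about $n^{-1/4}$. It is then at distance about $\sqrt n$, which costs $n^{1/4}$. So each halving of the horizon costs a constant.

*Step 3.* In $\mathcal N_r$, the coordinate $x_l$ cannot walk without moving $x_1,\dots,x_{l-1}$. The $r$ coordinates return one after another, and each extra return multiplies the failure probability by $\log n$.

*Step 4.* The lower bound must exclude policies that postpone corrections or pay for many time scales at once. We bound the conditional loss at an arbitrary stopping time. We then construct one stopping time at which the contributions of all scales add.

*Step 5.* If a three-resource instance of depth 3 is not rigid, then $z$ or $x$ can be corrected in one direction at no cost. The seller keeps a reserve on that side, and the costs over the scales become summable.

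The lower bounds are proved in Appendix B and the upper bounds in Appendix C.

## 5. Future research

Our lower bounds concern the distance from the optimal revenue to the DLP and, in $\mathcal N_r$, to hindsight. They do not bound the distance from a heuristic to the optimal policy. Three questions remain.

(i) Which instances with four or more resources have a bounded gap? Theorem 4.2 does not settle those with finite depth at least 3.

(ii) Can an unbounded gap be $o(\log k)$, or can a noninteger power of $\log k$ occur? Either would need at least four resources.

(iii) Are $r+2$ resources necessary for the rate $(\log k)^r$? Theorem 4.2 shows that they are for $r=1$ and $r=2$.

## Appendix A. Martingale preliminaries

Let $\xi\ge1$ bound the norm of every consumption vector and each of its coordinates, in all the coordinate systems that we use.

Our martingales are simple random walks or compensated sums of bounded jumps that occur at a bounded rate. Let $\Delta M$ be the increment of such a martingale between two stopping times that are $\theta$ apart. We use three standard bounds, also in conditional form:
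$$\mathbf E|\Delta M|^2\lesssim\mathbf E\theta,\qquad \mathbf E|\Delta M|\lesssim \mathbf E\sqrt\theta,\qquad \mathbf E|\Delta M|^p\lesssim_p(1+s)^{p/2}\ \text{ if }\theta\le s,\ p\ge2. \tag{A1}$$
The second is Lenglart's inequality [11]. The third follows from the Burkholder–Davis–Gundy inequality.

The next lemma is a form of Burkholder's weak-type inequality for the square function [5].

**Lemma A.1.** *Let $M$ be a square-integrable, vector-valued martingale with bounded jumps on a bounded time interval. Let $N$ be adapted and nondecreasing, with $N_0=0$. Suppose $|M|^2-cN$ is a submartingale for a constant $c>0$. Then, for $s\ge1$,*
$$\mathbf E\min(N_{\rm end},s)\lesssim\sqrt s\ \mathbf E|M_{\rm end}|.$$

*Proof.* Condition on $M_0$. If $|M_0|\ge\sqrt s$, the claim follows from $\mathbf E|M_{\rm end}|\ge|M_0|$.

Otherwise, let $\rho$ be the first time that $|M|\ge\sqrt s$, or the end of the interval if there is none. Then $|M_\rho|\lesssim\sqrt s$, so
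$$c\,\mathbf EN_\rho\le\mathbf E|M_\rho|^2\lesssim\sqrt s\,\mathbf E|M_{\rm end}|.$$
Also $s\,P(|M_\rho|\ge\sqrt s)\le\sqrt s\,\mathbf E|M_{\rm end}|$. Add the two bounds. $\square$

Now let an $\mathbb R^r$-valued martingale $x$ be run in stages $l=r,\dots,1$. In stage $l$, the coordinates above $l$ are frozen, and the variance rate of $x_l$ is bounded below by a positive constant. The stage ends when $x_l$ is in its target set. The target is $[-\xi,\xi]$, with jumps of size at most $\xi$, or it is $\{0\}$ in the case of simple random walks on the integers. We call this procedure *successive return*.

**Lemma A.2.** *The duration $\theta$ of successive return satisfies, for $s\ge2$,*
$$\mathbf E\min(\theta,s)\lesssim|x(0)|\sqrt s\,(\log s)^{r-1}.$$

*Proof.* Stop the procedure at time $s$. Let $\theta_l$ be the time spent in stage $l$. Let $h_l$ be the value of $|x_l|$ when that stage starts, or $0$ if it never starts.

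During its stage, $x_l$ does not cross zero, so $|x_l|$ is a martingale. Conditionally on the start of the stage, Lemma A.1 gives
$$\mathbf E\min(\theta_l,t)\lesssim h_l\sqrt t\qquad(t\ge1).$$
Thus $P(\theta_l\ge t)\lesssim h_l/\sqrt t$. Moreover, $\theta_l>0$ implies $h_l\ge1$. Integrating the tail and removing the conditioning gives $\mathbf E\sqrt{\theta_l}\lesssim\log s\cdot\mathbf Eh_l$. By (A1),
$$\mathbf Eh_l\lesssim|x(0)|+\sum_{l'>l}\mathbf E\sqrt{\theta_{l'}}.$$
Downward induction yields $\mathbf Eh_l\lesssim|x(0)|(\log s)^{r-l}$. Finally, $\mathbf E\theta_l\lesssim\sqrt s\,\mathbf Eh_l$. $\square$

## Appendix B. Lower bounds

**B.1. The loss as a count.** Fix a policy. Let $N_j$ be the number of times that offer $j$ is made. For a disposal, let $N_j$ be the final leftover of its resource. Write $N(J)=\sum_{j\in J}N_j$.

Put $B_j=(\bar A^j,P^j)$ and $b=(C,\lambda)$, and let $\Lambda$ be the vector of arrival counts. Then
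$$BN=kb+M,\qquad M=\Big(\sum_{\text{offers made}}(\bar A^j-A^j),\ \ \Lambda-k\lambda\Big). \tag{B1}$$
Here $M$ is the final value of a martingale that jumps by $\zeta^j=(\bar A^j-A^j,P^j)$ when offer $j$ is made. Hence $\mathbf EM=0$ and $\mathbf E|M|^4\lesssim k^2$, and for every vector $g$,
$$\mathbf E(g'M)^2=\sum_{\text{offers }j}\mathbf EN_j\ \mathbf E(g'\zeta^j)^2. \tag{B2}$$

By strict complementarity [8], some optimal dual vector $\pi$ has reduced costs $c_j=\pi'B_j-\bar r_j$ that are zero on $J_1$ and positive elsewhere. By (B1),
$$V^k_{\rm DLP}-\mathbf E[\text{revenue}]=\sum_jc_j\mathbf EN_j\gtrsim\mathbf EL,\qquad L:=N(J_1^c).$$
It suffices to bound $\mathbf EL$ from below, uniformly over policies.

**B.2. Depths one and two.** Put $K_0=J_1$. The cone argument below is related to the Courcoubetis–Weber criterion for bin packing; see [7].

**Lemma B.1.** *If $d<\infty$, then $\mathbf E\min\big(N(K_{d-1}^c),\sqrt k\big)\gtrsim\sqrt k$.*

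*Proof.* Write $K=K_{d-1}$. If the claim fails, then $N(K^c)/\sqrt k\to0$ in probability along some sequence of sizes and policies.

The vector $N/k$ is bounded in $L^2$. Along a subsequence, $\mathbf EN/k$ therefore tends to a zero-drift mix $y$ supported on $K$, so $y\in F_d$. Along a further subsequence, $M/\sqrt k$ converges in distribution, and in its first two moments, to a random vector $G$.

By (B1), $G$ lies in the polyhedral cone
$$\Gamma=\operatorname{cone}\{B_j:j\in K\}+\mathbb Rb.$$
Since $\mathbf EG=0$, every linear inequality defining $\Gamma$ holds with equality at $G$ almost surely. So $G\in\Gamma\cap(-\Gamma)$.

We claim that $\Gamma\cap(-\Gamma)\subseteq E:=\operatorname{span}\{B_j:j\in J_d\}$. Suppose $Bh-sb=-(Bh'-s'b)$, with $h,h'\ge0$ supported on $K$. For large $t$, the vector $(h+h'+ty^d)/(s+s'+t)$ belongs to $F_d$. Hence $h$ is supported on $J_d$. Since $b\in E$, the claim follows.

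Apply (B2) to vectors $g\perp E$, divide by $k$ and take limits. For every offer with $y_j>0$, we get $\zeta^j\in E$ almost surely. Then $(A^j,0)=B_j-\zeta^j\in E$, which says that $j$ stays in $U_d$. Disposals in $J_d$ also stay in $U_d$. So $y\in F_{d+1}$, a contradiction. $\square$

For $d=1$, the lemma gives $\mathbf EL\gtrsim\sqrt k$.

For $d=2$, let $V(t)$ be the projection onto $U_1^\perp$ of the consumption by offers in $J_1$ up to time $t$. By Lemma 2.1(ii), $V$ is a martingale and $|V(k)|\lesssim L$. Each offer in $J_1\setminus K_1$ adds positive variance to $V$. Lemmas A.1 and B.1 give
$$\sqrt k\lesssim\mathbf E\min\big(N(K_1^c),\sqrt k\big)\lesssim k^{1/4}\,\mathbf EL.$$
Hence $\mathbf EL\gtrsim k^{1/4}$.

**B.3. The structure of the logarithmic cases.** In the rest of this appendix, the instance is either $\mathcal N_r$ or a rigid instance with $m=d=3$. In the latter case put $r=1$.

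There are linear coordinates $(z,x_1,\dots,x_r,v)$ with $x(C)=0$, $v(C)=0$ and $z(C)\ne0$, a set $J_*\subseteq J_2$, and numbers $a_q$, such that:

- **(L1)** $J_1$ contains no disposal.
- **(L2)** $v(A^j)=0$ for $j\in J_2$. For $j\in J_1\setminus J_2$, it has mean zero and positive variance.
- **(L3)** $x(A^j)$ has mean zero for $j\in J_2$. For $j\in J_2\setminus J_*$, $x_r(A^j)$ has positive variance.
- **(L4)** $z(\bar A^j)=a_{q(j)}$ for $j\in J_*$, and $\sum_q\lambda_qa_q=z(C)$.

In $\mathcal N_r$, take $a_q=2$, and let $J_*$ be $J_2$ without the special offers to $S^\pm$.

When $m=d=3$, Lemma 2.1 gives $\dim U_1=2$, $U_2=\mathbb RC$ and $U_3=\{0\}$. Choose coordinates with $U_1=\{v=0\}$ and $U_2=\{x=v=0\}$, and take $J_*=J_3$. Rigidity and Lemma 2.1(ii) give (L2) and (L3). The equality $U_3=\{0\}$ gives (L4). A disposal in $J_1$ would belong to $K_1=J_2$, which would put a unit vector $e_i$ in $\mathbb RC$. This is impossible because $C>0$, so (L1) holds.

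Let $D(t)$ be $tC$ minus the consumption up to time $t$, and write $z(t),x(t),v(t)$ for its coordinates. The vector $D(k)$ is the leftover, so $|D(k)|\le L$ by (L1).

**B.4. The cost of an imbalance.** Let $\sigma$ be a stopping time with $n=k-\sigma\ge1$. In this subsection, probabilities are conditional on the history at $\sigma$, and $\ell$ is the conditional expectation of $L$. Define:

- $Q$, the number of offers outside $J_2$ made after $\sigma$, plus $|D(k)|$;
- $X(t)$, equal to $x(\sigma)$ plus the increments of $x$ caused by offers in $J_2$ during $(\sigma,t]$;
- $\nu_l$, the number of offers in $J_2$ made after $\sigma$ for which $x_l(A^j)$ has positive variance.

By (L3), $X$ is a martingale. Also $|X(k)|\lesssim Q$.

**Lemma B.2.** *For every $l$:*

(i) *$\mathbf E\min(Q,s)\lesssim\ell\sqrt s$ for $s\ge1$.*

(ii) *$\min(|x_l(\sigma)|,\sqrt n)\lesssim\ell\,n^{1/4}$.*

(iii) *$P(\nu_l\ge s)\lesssim\ell\,n^{1/4}/\sqrt s$ for $1\le s\le n$.*

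*Proof.* Add to $v(\sigma)$ the later increments of $v$ caused by offers in $J_1$. By (L2), this is a martingale, and its final absolute value is $\lesssim L$. Lemma A.1 gives the bound in (i) for the number of offers in $J_1\setminus J_2$. The rest of $Q$ is at most $L$. This proves (i).

Take $R=c_1\sqrt n$ with $c_1\ge1$ large. By Chebyshev's inequality, from any stopping time after $\sigma$, the remaining change in $X_l$ is at most $R/2$ in absolute value with probability at least $1/2$.

Let $\rho$ be the first time at or after $\sigma$ with $|X_l|\ge R$, or $k$ if there is none. Let $\mathcal E=\{|X_l(\rho)|\ge R\}$. Then $P(\mathcal E)\le2P(|X_l(k)|\ge R/2)$. Together with (i), this gives
$$R\,P(\mathcal E)+\mathbf E\big[|X_l(k)|;\mathcal E^c\big]\lesssim\mathbf E\min(|X_l(k)|,R)\lesssim\ell\,n^{1/4}. \tag{B3}$$

If $|x_l(\sigma)|\ge R$, then $\ell\gtrsim n^{1/4}$, and (ii) and (iii) follow. Otherwise $|X_l(\rho)|\le R+\xi$, and (B3) gives $\mathbf E|X_l(\rho)|\lesssim\ell n^{1/4}$. Optional stopping yields (ii). For (iii), apply Lemma A.1 to $X_l$ stopped at $\rho$, and add the bound on $P(\mathcal E)$ from (B3). $\square$

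**Lemma B.3.** *For $n$ larger than a constant,*
$$\ell\gtrsim\min\big(|x_r(\sigma)|,n^{1/3}\big)\,n^{-1/4}(\log n)^{r-1}.$$

*Proof.* For $r=1$ this follows from Lemma B.2(ii). So consider $\mathcal N_r$ with $r\ge2$. Put $h=\min(|x_r(\sigma)|,n^{1/3})$. Since $x$ is integer valued, we may assume $h\ge1$.

*Step 1: a pathwise bound.* Generate the signs for offers in $J_2$ from independent simple random walks $Y_1,\dots,Y_r$, where $Y_l$ starts at $x_l(\sigma)$. Each walk is read one step at a time, as needed. Then $X_l(k)=Y_l(\nu_l)$, and $\nu_1\ge\dots\ge\nu_r$ by the table in §3.1. Define
$$\tau_{r+1}=0,\qquad\tau_l=\min\{t\ge\tau_{l+1}:Y_l(t)=0\}.$$
These times do not depend on the policy.

After the horizon, continue the walks fictitiously. For $l=r,\dots,1$, advance $Y_1,\dots,Y_l$ together until $Y_l$ is at zero. Let $\theta$ be the number of steps that this takes. The final indices satisfy $\nu_1'\ge\dots\ge\nu'_r$ and $Y_l(\nu_l')=0$. Downward induction gives $\nu'_l\ge\tau_l$. Therefore
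$$\tau_1\le\nu_1+\theta.$$

*Step 2: an upper bound on the tail of $\tau_1$.* Take $s=n^{4/5}$. The unread steps of the walks are independent of the history. Lemmas A.2 and B.2(i) give
$$P(\theta\ge s)\lesssim\frac{(\log s)^{r-1}}{\sqrt s}\,\mathbf E\min(|X(k)|,\sqrt s)\lesssim\frac{\ell\,s^{1/4}(\log s)^{r-1}}{\sqrt s}\lesssim\frac{\ell\,n^{1/4}}{\sqrt s}.$$
Combining this with Lemma B.2(iii), we obtain
$$P(\tau_1>2s)\lesssim\ell\,n^{1/4}/\sqrt s. \tag{B4}$$

*Step 3: a lower bound on the same tail.* A simple random walk at distance $a$ from zero avoids zero for $t\ge1$ steps with probability $\gtrsim\min(1,a/\sqrt t)$. Hence $P(\tau_r>t)\gtrsim h/\sqrt t$ for $t\ge h^2$.

From any starting point, the walk after $j\ge1$ steps is at distance $\gtrsim\sqrt j$ from zero with probability bounded below. Since $\tau_{l+1}$ is independent of $Y_l$, for $l<r$ we get
$$P(\tau_l>t)\gtrsim\frac{\mathbf E\sqrt{\min(\tau_{l+1},t)}}{\sqrt t}\ge\frac1{2\sqrt t}\int_{h^2}^t\frac{P(\tau_{l+1}>a)}{\sqrt a}\,da .$$
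By downward induction,
$$P(\tau_l>t)\gtrsim\frac h{\sqrt t}\Big(\log\frac t{h^2}\Big)^{r-l}\qquad(t\ge h^2).$$
Take $l=1$ and $t=2s$. Since $s/h^2\ge n^{2/15}$, comparison with (B4) proves the lemma. $\square$

**B.5. Adding the time scales.** We now prove that $\mathbf EL\gtrsim(\log k)^r$. We may assume $\mathbf EL\le(\log k)^r$.

*Step 1: the stopping time.* Let $\sigma$ be the first time $t$ at which one of the following holds:

(a) at least $k^{1/10}$ offers outside $J_2$ have been made;

(b) $|x_r(t)|\ge(k-t)^{1/3}$;

(c) $k-t=k^{1/10}$.

Put $n_\sigma=k-\sigma$. Lemma B.2(i), applied at time zero, shows that (a) causes the stop with probability $O(k^{-1/20}\mathbf EL)$. Lemma B.3 shows that (b) causes it with probability $O(k^{-1/120}\mathbf EL)$. Thus
$$P(n_\sigma=k^{1/10})\to1. \tag{B5}$$
We always have $|x_r(\sigma)|\le n_\sigma^{1/3}+\xi$ and $n_\sigma\ge k^{1/10}$. Lemma B.3 therefore also gives
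$$\mathbf EL\gtrsim(\log k)^{r-1}\ \mathbf E\big[|x_r(\sigma)|\,n_\sigma^{-1/4}\big]. \tag{B6}$$

*Step 2: each scale forces corrections.* Fix $n\in[\sqrt k,k]$ and put $t=k-n$. By (L4),
$$z(k)=z(t)+Z+O(\text{number of offers outside }J_*\text{ after }t),$$
where
$$Z=\sum_qa_q\big(\lambda_qn-\Lambda_q(t,k]\big)-\sum_{\text{offers after }t}z(A^j-\bar A^j)$$
and $\Lambda_q(t,k]$ counts the type-$q$ arrivals after $t$.

Given the history at $t$, the martingale increment $Z$ has mean zero, variance at least $n\sum_q\lambda_qa_q^2\gtrsim n$, and fourth moment $O(n^2)$. Apply the Paley–Zygmund inequality to $(z(t)+Z)^2$. It shows that $|z(t)+Z|\gtrsim\sqrt n$ with probability bounded below, whatever the value of $z(t)$.

Three quantities are $o(k^{1/4})$ in probability: $|z(k)|$, the total number of offers outside $J_2$, and the number of arrivals in the last $k^{1/10}$ time units. Let $\nu$ count the offers in $J_2\setminus J_*$ during $(t,\sigma]$. Using (B5), we conclude that
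$$P(\nu\ge c\sqrt n)\ge c$$
for a constant $c>0$ and all large $k$, uniformly in $n$ and in the policy.

*Step 3: these corrections are visible at $\sigma$.* On $\{\sigma>t\}$, start from $x_r(t)$ and add the increments of $x_r$ caused by offers in $J_2$ until $\sigma$. On $\{\sigma\le t\}$, let the process be zero. This is a martingale, and its final absolute value is at most
$$\mathbf 1\{\sigma>t\}\big(|x_r(\sigma)|+O(k^{1/10})\big).$$
Apply Lemma A.1 with $s=\sqrt n$. By (L3) and Step 2, the expected final absolute value is $\gtrsim n^{1/4}$. Since $n^{1/4}\ge k^{1/8}$, we obtain
$$\mathbf E\big[|x_r(\sigma)|;\ n_\sigma<n\big]\gtrsim n^{1/4}. \tag{B7}$$

*Step 4: summation.* Divide (B7) by $n^{1/4}$ and sum over the values $n=k2^{-i}\ge\sqrt k$. There are $\gtrsim\log k$ of them. On every sample path, the sum of $n^{-1/4}$ over those with $n>n_\sigma$ is $\lesssim n_\sigma^{-1/4}$. Hence
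$$\mathbf E\big[|x_r(\sigma)|\,n_\sigma^{-1/4}\big]\gtrsim\log k.$$
With (B6), this completes the lower bounds in Theorems 4.1 and 4.2. $\square$

## Appendix C. Upper bounds

**C.1. Removing the capacity constraints.** A *control* is a predictable process of mixes $y(t)$, supported on $J_1$, whose drifts $u(t)$ satisfy $|u_i(t)|\le C_i/2$. As in PAC, a type-$q$ customer receives each offer $j$ of her type with probability $y_j(t)/\lambda_q$. Disposals run continuously at their prescribed rates. Capacities are ignored.

Let $D(t)$ be $tC$ minus all consumption and disposal up to time $t$. Then
$$D(t)=M(t)-\int_0^tu(s)\,ds,$$
where $M$ now denotes an $\mathbb R^m$-valued martingale satisfying (A1). While the current mix stays in a subspace, so do the increments of $M$.

**Lemma C.1.** *For every control, $\Delta_k\lesssim1+\mathbf E|D(k)|$.*

*Proof.* Reduced costs vanish on $J_1$. So the control has expected revenue $V^k_{\rm DLP}-\pi'(\mathbf ED(k),0)$.

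Let $\tau_i$ be the first time that the inventory $(k-t)C_i+D_i(t)$ is at most $\xi$, or $k$ if there is none. After $\tau_i$, the control uses at most $\xi+|D(k)|$ units of resource $i$, at an expected rate of at least $C_i/2$. Hence $\mathbf E(k-\tau_i)\lesssim1+\mathbf E|D(k)|$.

Follow the control until $\min_i\tau_i$, and make null offers afterward. This policy is feasible. It forgoes expected revenue $\lesssim\sum_i\mathbf E(k-\tau_i)$. $\square$

From now on, the *cost* of a control means $\mathbf E|D(k)|$.

**C.2. Direct correction.** The next control uses the mid-point schedule of [9]. All mixes in the lemma are assumed to be permitted in a control.

**Lemma C.2.** *Let $U$ be a subspace, $u_0\in U$ and $\varepsilon>0$. Suppose a resting mix has drift $u_0$ and stays in $U$. Suppose also that, for every $u\in U$ with $|u|\le\varepsilon$, a correcting mix has drift $u_0+u$. Start with remaining time $n\ge1$ and $D=nu_0+w+w^\perp$, where $w\in U$ and $w^\perp\perp U$. Then, with constants depending on $\varepsilon$ but not on $u_0$:*

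(i) *Some control has cost $\lesssim|w^\perp|+(n+|w|^2)\,n^{-3/4}$.*

(ii) *If $w=0$ and the correcting mixes stay in $U$, some control has cost $\lesssim1+|w^\perp|$.*

*Proof.* Track $w$ and $w^\perp$ over time, using the current remaining time in the decomposition. If initially $|w|>\varepsilon n/2$, rest until the end. The cost is at most $|w^\perp|+|w|+O(\sqrt n)$, which satisfies (i).

Otherwise use checkpoints at remaining times $n'=n,n/2,n/4,\dots$. If $n'\ge1$ and $|w|\le\varepsilon n'/2$, use the correcting mix with $u=\varepsilon w/|w|$ for time $|w|/\varepsilon$. Then rest until the next checkpoint. If either condition fails, rest until the end.

At each checkpoint reached after the first, $w$ equals the projected increment of $M$ over the preceding block. By (A1), it has first moment $O(\sqrt{n'})$ and fourth moment $O(n'^2)$. A stop caused by $|w|>\varepsilon n'/2$ therefore contributes $O(1/n')$ to $\mathbf E|w(k)|$. The stop at $n'<1$ contributes $O(1)$. Summing gives $\mathbf E|w(k)|=O(1)$.

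The process $w^\perp$ is a martingale that moves only during corrections. In case (ii) it never moves. In general, the expected total correction time is $\lesssim|w|+\sqrt n$, with $w$ the initial value. So $w^\perp$ changes by $\lesssim\sqrt{|w|}+n^{1/4}$ in expectation. Finally, $\sqrt{|w|}\le n^{1/4}+|w|^2n^{-3/4}$. $\square$

This gives three of the upper bounds in Theorem 4.2, for every $m$.

- If $d=1$, use $y^1$ throughout. The cost is $O(\sqrt k)$.
- If $d=2$, use part (i) with $U=U_1$, $u_0=0$ and resting mix $y^2$. The cost is $O(k^{1/4})$.
- If $d=\infty$, use part (ii) with $U=U_p$, where $K_p=J_p$, and resting mix $y^p$. The cost is $O(1)$.

**C.3. The logarithmic upper bounds.** Consider $\mathcal N_r$, or any instance with $m=d=3$ and $r=1$. Use coordinates with $U_1=\{v=0\}$ and $U_2=\{x=0,\ v=0\}$, and measure lengths in these coordinates.

For each $l$, there is a mix $g^l\in F_2$ that freezes $x_{l+1},\dots,x_r$ and gives $x_l$ a positive variance rate. In $\mathcal N_r$, it makes special offers only to $W_l$, or only to $S^+$ and $S^-$ when $l=r$. When $m=d=3$, take $g^1=y^2$. This works because finite depth implies $K_2\ne J_2$.

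Fix a small $\varepsilon>0$ and a large constant $n_0$. Use checkpoints at remaining times $n=k,k/2,k/4,\dots$. To *abandon* means to use $y^3$ until the end. At each checkpoint, do the following.

0. *Check.* Abandon if $n<n_0$, or if the increment of $M$ over the preceding block has norm greater than $n^{3/5}$.
1. *Shift.* Set the target $z^*=0$. Use a mix on $J_2$ with drift in $U_2$ of norm $\varepsilon$, for time $|z-z^*|/\varepsilon$, so that the drift cancels the initial value of $z-z^*$. Abandon if the increment of $M$ over this step has norm greater than $n^{2/5}$.
2. *Return.* Run successive return with $g^r,\dots,g^1$. If it is unfinished at the next checkpoint, *rescue*: switch permanently to Lemma C.2(i), with $U=U_1$, $u_0=0$ and resting mix $y^2$.
3. *Rest.* Use $y^3$ until the next checkpoint.

Before a rescue, $v=0$. Resting freezes $x$. At each checkpoint after the first, $z$ equals the previous target plus the previous block's martingale increment. The shift therefore lasts $O(n^{3/5})$, which is at most $n/4$ if $n_0$ is large.

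By (A1), each of the two tests on increments fails with probability $O(n^{-p})$ for every fixed $p$. At such a failure, $|D|$ is at most $O(n)$ plus the norm of the increment. These abandonments cost $O(1/n)$ per block, and so $O(1)$ in total. Abandoning at $n<n_0$ also costs $O(1)$.

Let $\theta_n$ be the time spent in the return step of block $n$, or zero if that step is not reached. If $\theta_n>0$, the step starts with $|D|\lesssim\sqrt n$. A rescue requires $\theta_n\ge n/4$. The increment of $D$ during the step has second moment $\lesssim\mathbf E\theta_n$. By Lemma C.2(i), rescues in this block cost at most a constant times
$$n^{-3/4}\,\mathbf E\big[n+|D|^2;\ \text{rescue}\big]\lesssim n^{-3/4}\,\mathbf E\theta_n.$$
Consequently,
$$\mathbf E|D(k)|\lesssim1+\sum_nn^{-3/4}\,\mathbf E\theta_n. \tag{C1}$$

The shift starts with $|x|=O(1)$ and has expected duration $O(\sqrt n)$. So it ends with $\mathbf E|x|\lesssim n^{1/4}$. Lemma A.2 gives
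$$\mathbf E\theta_n\lesssim n^{3/4}(\log n)^{r-1}.$$
There are $O(\log k)$ blocks. By (C1) and Lemma C.1, $\Delta_k=O((\log k)^r)$. This completes the proof of Theorem 4.1 and of the rigid row of Theorem 4.2.

**C.4. The nonrigid case.** Suppose that $m=d=3$ and the instance is not rigid.

*Step 1: a one-sided correction.* At least one of two cases holds.

*Case Z: $K_2\ne J_3$.* Take $j\in K_2\setminus J_3$. It is an offer, because no $e_i$ lies in $U_2=\mathbb RC$. In $y^3$, move a little weight to $j$ from another offer of its type. The resulting drift lies in $U_2$. It is nonzero, since otherwise $j\in J_3$. Choose the sign of the coordinate $z$ so that this drift has $z>0$. Put $U=U_2$ and $f=z$.

*Case X: $K_1\ne J_2$.* Take $j\in K_1\setminus J_2$ and give it a little weight in $y^2$. If $j$ is an offer, take the weight from another offer of its type. The resulting drift lies in $U_1$. It does not lie in $U_2$: otherwise a perturbation on $J_2$ would cancel it, and $j$ would belong to $J_2$. Choose the sign of $x$ so that this drift has $x>0$. Perturbations on $J_2$ can add any small drift in $U_2$. Put $U=U_1$ and $f=x$.

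In either case, if $\varepsilon$ is small, every vector in the half-ball
$$\{u\in U:\ |u|\le\varepsilon,\ f(u)\ge0\} \tag{C2}$$
is the drift of a mix on $J_1$ that stays in $U$.

*Step 2: the modified control.* Fix a large constant $H\ge1$, and then take $n_0$ large in terms of $H$. Change the control of §C.3 as follows.

- In Case Z, use the target $z^*=\max(z,H\sqrt n)$.
- In Case X, replace the return step by running $g^1$ until $x\ge Hn^{1/4}$. The rescue rule is unchanged.
- In both cases, if $f(D)\ge\varepsilon n/8$ just after the check, switch permanently to Lemma C.2(ii). Take $u_0$ to be the projection of $D/n$ onto $U$.

The last switch is valid. At the preceding checkpoint $f(D)<\varepsilon n/4$, and the check bounds the martingale increment since then. So $|u_0|\le\varepsilon/2$ for large $n_0$. The ball in $U$ of radius $\varepsilon/8$ about $u_0$ then lies in (C2). The component of $D$ orthogonal to $U$ has norm at most $\xi$. The switch therefore costs $O(1)$.

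The shift still lasts $O(n^{3/5})$, and the bounds on abandonment are unchanged. A return step of positive length still starts with $|D|\lesssim\sqrt n$. Indeed, in Case Z it occurs only after a shift to $H\sqrt n$. In Case X we have $x\ge0$ at the checkpoint, so it starts with $-n^{2/5}\le x<Hn^{1/4}$ and $|z|\le n^{2/5}$. Hence (C1) continues to hold.

*Step 3: the scaled reserve.* Number the blocks by $i$, with $n=k2^{-i}$. In Case Z, let $\beta_i=z/\sqrt n$ at the start of the shift. In Case X, let $\beta_i=x/n^{1/4}$ at the start of the return step. If the control has already abandoned, rescued or switched, every expression involving $\beta_i$ is taken to be zero. Put
$$\varphi(\beta)=(1+H-\beta)\,\mathbf 1\{\beta<H\}.$$
We claim that
$$\mathbf E\theta_n\lesssim n^{3/4}\,\mathbf E\varphi(\beta_i). \tag{C3}$$

If $\beta_i\ge H$, then $\theta_n=0$. Suppose $\beta_i<H$. In Case Z, the shift lasts $(H-\beta_i)\sqrt n/\varepsilon$. The conditional mean of $|x|$ after it is $\lesssim n^{1/4}\varphi(\beta_i)$, and Lemma A.2 applies. In Case X, the stopped martingale $Hn^{1/4}-x$ is at least $-\xi$. Its expected absolute value is therefore at most $(H-\beta_i)n^{1/4}+2\xi$, and Lemma A.1 applies. This proves (C3).

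Put $\hat\beta_i=\max(\beta_i,H)$. While the control continues,
$$\beta_{i+1}=\gamma(\hat\beta_i+\omega_i),$$
where $\gamma=2^{1/2}$ in Case Z and $\gamma=2^{1/4}$ in Case X. Set $\omega_i=0$ if it does not continue. Given the history at which $\beta_i$ is measured, $\mathbf E\omega_i^2\le\kappa$ for a constant $\kappa$ that does not depend on $H$:

- In Case Z, $\sqrt n\,\omega_i$ is one block's martingale increment.
- In Case X, $n^{1/4}\omega_i$ is an overshoot of at most $\xi$, plus the increment of $x$ during the next shift. That shift has conditional expected duration $O(\sqrt n)$, because $|z|\le n^{2/5}$ when $\beta_i$ is measured.

*Step 4: summability.* If $|\omega_i|\le\hat\beta_i/10$, then $\beta_{i+1}\ge1.07\hat\beta_i$. In that event $\varphi(\beta_{i+1})=0$ and $1/\hat\beta_{i+1}\le0.94/\hat\beta_i$.

The complementary event has conditional probability at most $100\kappa/\hat\beta_i^2$. On it, $1/\hat\beta_{i+1}\le1/H$ and $\varphi(\beta_{i+1})\le22|\omega_i|$. The conditional expectation of $|\omega_i|$ restricted to that event is at most $10\kappa/\hat\beta_i$. Thus, for any $\delta>0$,
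$$\mathbf E\Big[\frac1{\hat\beta_{i+1}}+\delta\varphi(\beta_{i+1})\ \Big|\ \text{history}\Big]\le\frac{0.94+100\kappa/H^2+220\kappa\delta}{\hat\beta_i}.$$

Choose $H$ large and $\delta$ small, so that the numerator is at most one. Taking expectations and telescoping gives
$$\sum_{i\ge1}\mathbf E\varphi(\beta_i)\le\frac1{\delta H}.$$
Also $\beta_0=0$, so $\varphi(\beta_0)=1+H$. By (C1), (C3) and Lemma C.1, $\Delta_k=O(1)$. This completes the proof of Theorem 4.2. $\square$
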